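# Online Optimisation Using Predictable Zeroth-Order Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $L$-smooth, $\sigma$-strongly convex cost on $\mathbb R^n$ changes by at most $\delta$ between consecutive evaluations. We ask how well its minimiser can be tracked when the evaluation points can be predicted. For condition numbers $\kappa=L/\sigma$ from $2$ up to order $n/\log n$, the optimal deterministic tracking error is shown to be $\sigma^{-1}\sqrt{nL\delta}\,\log n$, up to absolute constants. Cyclic finite differences attain it. For fixed $\kappa$, a speed limit on the minimiser does not help unless it is exponentially small in $n$. Randomisation removes the logarithm even if an evading source sees the random directions $\sqrt{\kappa n}$ steps in advance. With polylogarithmically more foresight, the source forces the deterministic error on every method.**

***Index Terms*—Optimisation algorithms, Derivative-free optimisation, Lower bounds, Source localisation**

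## I. Introduction

A method that follows the minimiser of a changing cost from function values has to combine measurements taken at different times. Each value carries little information about an $n$-dimensional gradient, and by the time enough values have been collected, the early ones describe a different function. Shames, Selvaratnam and Manton [1] model this by letting the cost change even between the two evaluations of a finite difference. They probe in Gaussian directions, bound the expected tracking error, and apply the result to an agent pursuing a source that knows the agent's position.

The source in [1] does not know where the agent will probe next. This paper asks what that secrecy is worth. Probes are predictable when the dither is periodic, when a pseudo-random seed is known, or when a vehicle must commit to its path in advance. Predictable probes are also the relevant model when an error bound must hold for every run and every admissible sequence of costs.

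*Literature Review:* The analysis in [1] builds on Gaussian smoothing [2] and is extended to manifolds in [3]. Both tracking bounds are at least of order $n\sqrt{L\delta}/\sigma$. Residual feedback [4] and randomised direct search [5], [6] also allow the cost to change after each evaluation. In particular, [6] reaches an expected gradient norm of order $\sqrt{n\delta}$ at its best iterate, for fixed $L$. These analyses use directions that are independent of the cost being evaluated. Regret lower bounds for non-stationary bandits with stochastic noise are given in [7]. For time-invariant costs, adversarial evaluation errors are studied in [8], and deterministic exact-value complexity in [9], [10]. We know of no earlier matching bounds for deterministic tracking under bounded drift of the values, or of any analysis of foresight in that model.

Several tools below are classical. The deterministic upper bound uses the dyadic argument of Rademacher and Menshov [11]; a related logarithm occurs in the Gauss–Seidel method [12]. The lower bound uses indistinguishable instances in the manner of [13]. Its interpolation step is a time-dependent version of the condition of Wells [14] and the convex envelope formula of Azagra, Le Gruyer and Mudarra [15].

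*Contributions:* We give a deterministic method whose worst-case error is smaller than the expected-error bounds of [1], [3] by a factor of order $\sqrt n/\log n$, provided the drift is bounded at every step. The main result is a matching lower bound for all deterministic methods, including those with two simultaneous evaluations per step. We then show how slowly the minimiser must move for this bound to fail. Finally, we locate, up to logarithms, the foresight at which randomisation stops helping. The main new ingredient is a construction that hides a gradient from an arbitrary sequence of probes by sharing the work among order $\log n$ time scales.

## II. Predictable Probes

Let $n\ge2$, and consider costs $f_t:\mathbb R^n\to\mathbb R$, $t\in\mathbb N$, with minimisers $x_t^\star$. Norms are Euclidean or spectral, and $C$ denotes an absolute constant that may change between occurrences. A sequence of costs is *admissible* if it satisfies the following assumptions.

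**Assumption 1** (Curvature). *Each $f_t$ is twice continuously differentiable, with $\sigma I\preceq\nabla^2f_t\preceq LI$ and $\sigma>0$.*

**Assumption 2** (Drift of the values). *For a given $\delta>0$, $|f_{t+1}(x)-f_t(x)|\le\delta$ for all $t$ and $x$.*

**Assumption 3** (Drift of the minimiser). *For a given $V\in(0,\infty]$, $\|x_{t+1}^\star-x_t^\star\|\le V$ for all $t$.*

A *method* knows these parameters. At time $t$ it receives an independent random seed $\omega_t$, chooses a point called a *probe*, observes the exact value of $f_t$ there, and reports an estimate $\hat x_t$. A *two-point method* may probe each $f_t$ twice. A *deterministic* method ignores the seeds. The tracking error is $e_t:=\|\hat x_t-x_t^\star\|$.

An *adversary with foresight* $p\in\mathbb N$ knows the method and fixes $f_0$ in advance. It chooses $f_t$ from $\omega_0,\dots,\omega_{t+p}$ and its own independent randomness. The resulting sequence must be admissible for every outcome. Write

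$$\kappa:=\frac L\sigma,\qquad \Delta_0:=\frac{\sqrt{nL\delta}}{\sigma},\qquad \ell:=\log\Big(n+\frac{\sqrt{\delta/L}}{V}\Big).$$

Assumption 2 limits the change in the gradient. The function $h=f_s-f_t$ satisfies $|h|\le\delta|s-t|$ and $\|\nabla^2h\|\le L$. A central difference of radius $r$ gives $\|\nabla h\|\le\delta|s-t|/r+Lr/2$, and hence

$$\|\nabla f_s(x)-\nabla f_t(x)\|\le\sqrt{2L\delta|s-t|}.\tag{1}$$

Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the co-ordinate vectors and let $\eta=\sqrt{2\delta/L}$. Sweep $k$ of the *cyclic method* starts at time $\tau=2nk$. It reports $x_k$ throughout and computes

$$g_k=\sum_{i=0}^{n-1}\frac{f_{\tau+2i+1}(x_k+\eta\mathbf e_i)-f_{\tau+2i}(x_k)}{\eta}\,\mathbf e_i,\qquad x_{k+1}=x_k-\frac{g_k}L.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, and from any $x_0$, the cyclic method satisfies*

$$\limsup_{t\to\infty}e_t\le(2\lceil\log_2n\rceil+6)\,\Delta_0.$$

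*Proof.* Put $v_i=\nabla f_{\tau+2i}(x_k)$. The $i$-th quotient in (2) differs from $\mathbf e_i^\top v_i$ by at most $L\eta/2+\delta/\eta=\sqrt{2L\delta}$. By (1) and Lemma 6 (in the appendix),

$$\|g_k-\nabla f_\tau(x_k)\|\le\beta:=(2\lceil\log_2n\rceil+\sqrt2)\sqrt{nL\delta}.$$

Smoothness gives $f_\tau(x_{k+1})\le f_\tau(x_k)+(\beta^2-\|\nabla f_\tau(x_k)\|^2)/(2L)$. During a sweep, the optimality gap of a fixed point changes by at most $4n\delta$. Thus $\phi_k:=f_{2nk}(x_k)-\min f_{2nk}$ obeys

$$\phi_{k+1}\le(1-1/\kappa)\phi_k+\beta^2/(2L)+4n\delta.$$

Within sweep $k$ we have $\sigma e_t^2/2\le\phi_k+4n\delta$. Therefore $\limsup e_t^2\le\beta^2/\sigma^2+16\Delta_0^2$, which implies the claim. □

The main result shows that no choice of predictable probes removes the logarithm.

**Theorem 2.** *There are absolute constants $c_0,c_1,C_1>0$ with the following property. Suppose that*

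$$2\le\kappa\le c_0n/\ell,\qquad p\ge C_1\sqrt{\kappa n\ell}\,\log^2n.$$

*Then for every two-point method there is an adversary with foresight $p$ such that*

$$\limsup_{t\to\infty}\mathbb E[e_t]\ge c_1\Delta_0\log n.$$

*For a deterministic method, the bound holds on one fixed admissible sequence.*

The adversary tilts a quadratic by a vector $\theta$. Near the probes made at time $t$, it replaces $\theta$ by a vector $\theta_t$ orthogonal to them, so that the observed values do not reveal the tilt.

*Proof.* Replacing $f_t(x)$ by $f_t(\sqrt{\delta/L}\,x)/\delta$, we may assume $L=\delta=1$. Then $\sigma=1/\kappa$, $\ell=\log(n+1/V)$ and $\Delta_0=\kappa\sqrt n$. Set

$$\sigma'=\tfrac54\sigma,\quad\rho=\tfrac32\sigma,\quad\mu=\tfrac12\big(\tfrac78-\sigma'\big),\quad\lambda=\sigma'+\mu,\quad q(x)=\tfrac\lambda2\|x\|^2.$$

Since $\sigma\le1/2$,

$$\tfrac18\le\mu\le\tfrac12,\qquad 0<\rho-\sigma'\le\mu,\qquad\mu^2-(\lambda-\rho)^2=\big(\tfrac78-\rho\big)(\rho-\sigma')\ge\tfrac\sigma{32}.\tag{3}$$

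Let $\epsilon=30(\ell/n)^{1/4}$. The constant $c_0$ is chosen last. Taking it small makes $n$ as large, and $\kappa\epsilon^4$ as small, as required below.

*Step 1: The hidden tilt.* Take $T,J,W$ from Lemma 7. Divide time into episodes with local times $0,\dots,2T$. The cost will equal $q$ at both ends of each episode, so it suffices to construct one episode.

Let $X_t$ be the set of probes the method would make at time $t$ if all evaluations in this episode returned values of $q$. At time $t$, the adversary can compute $X_s$ for $s\le t+p$. It draws a fresh $G\sim\mathcal N(0,I_n)$, which is independent of these sets. Unless $\sqrt n/2\le\|G\|\le2\sqrt n$, it plays $q$ throughout the episode. Otherwise, it applies Lemma 7 to $E_t=\operatorname{span}X_t$ and sets

$$\theta=\frac{JG}{400},\quad\theta_t=\frac{Jw_t}{400},\quad\Theta=\|\theta\|,\quad z=\frac\theta\rho,\quad a_t=1-\frac{|t-T|}T.$$

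For good times $s,t$ and $x\in X_t$, the lemma gives

$$\begin{gathered}\|\theta_t-\theta\|\le\epsilon\Theta,\qquad|\theta^\top x|\le\epsilon^2\Theta\|x\|,\\ \max\{\|\theta_s-\theta_t\|,\|\Pi_{s,t}\theta_t\|\}\le\tfrac18\sqrt{|s-t|}.\end{gathered}\tag{4}$$

In particular, $\theta_t^\top x=0$ and $\|\theta_t\|\le2\Theta$. Since $\Theta\le\|z\|\le n^2$ and $T\ge(n+1/V)^5$,

$$\frac{\kappa\Theta^2}{2T}\le\frac{\|z\|^2}T\le\frac1n,\qquad\frac{\|z\|}T\le\frac V2,\qquad|a_s-a_t|\le\sqrt{\frac{|s-t|}T}.\tag{5}$$

Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$R=A\sqrt\kappa\,\Theta,\qquad\chi(x)=\psi(\|x\|/R),\qquad H(x)=-\chi(x)\theta^\top x.$$

We have $\|\nabla\chi\|\le C/R$ and $\|\nabla^2H\|\le C\Theta/R$. Fix an absolute constant $A\ge500$ large enough that $2\Theta\|\nabla\chi\|\le\mu/2$ and $\|\nabla^2H\|\le\mu/2$ everywhere.

A *jet* $(t_i,x_i,v_i,g_i)$ prescribes a value $v_i$ and a gradient $g_i$, at the point $x_i$ and time $t_i$, for the cost minus $q$. We use two families:

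$$\begin{aligned}\text{probe jets:}&\quad\big(t,\ x,\ 0,\ -a_t\chi(x)\theta_t\big),&&t\text{ good},\ x\in X_t,\\ \text{minimiser jets:}&\quad\big(t,\ a_tz,\ -\tfrac{\lambda+\rho}2a_t^2\|z\|^2,\ -\lambda a_tz\big),&&0\le t\le2T.\end{aligned}$$

The first family makes the observed values those of $q$. The second places the minimiser at $a_tz$.

*Step 2: Compatibility of the jets.* Write $d=|t_i-t_j|$. We show that the quantity $D_{ij}$ of Lemma 8 is at most $d/4$, and hence at most $2\mu d$.

For two minimiser jets, $D_{ij}\le C\|z\|^2d/T\le d/4$ by (5).

For two probe jets, $\xi=x_j-x_i$ lies in $E_{t_i}+E_{t_j}$. By (4) and (5), $|(g_i+g_j)^\top\xi|\le\sqrt d\,\|\xi\|/4$ and

$$\|g_i-g_j\|\le\tfrac18\sqrt d+2\Theta\sqrt{d/T}+\tfrac\mu2\|\xi\|\le\tfrac14\sqrt d+\tfrac\mu2\|\xi\|.$$

Thus $D_{ij}\le d/8+\mu\sqrt d\,\|\xi\|/2-\mu^2\|\xi\|^2/2\le d/4$.

Finally, take a probe jet at $(t,x)$ and the minimiser jet at time $s$. Put $b=a_s$ and $r=a_t\chi(x)\theta_t-b\theta$. Using $\theta_t^\top x=0$, and then (3) and (4),

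$$\begin{aligned}D_{ij}&=2\mu b\,|r^\top z-\lambda z^\top x|+\|(\lambda-\rho)bz-r\|^2-\mu^2\|bz-x\|^2\\&\le-\tfrac\sigma{32}b^2\|z\|^2+2b\|r\|\|z\|+\|r\|^2+2\mu b\epsilon^2\|z\|\|x\|-\mu^2\|x\|^2.\end{aligned}$$

The two cross terms are at most $\frac\sigma{128}b^2\|z\|^2+128\kappa\|r\|^2$ and $2\epsilon^4b^2\|z\|^2+\frac{\mu^2}2\|x\|^2$, respectively. For small $c_0$ we have $2\epsilon^4\le\sigma/128$, so

$$D_{ij}\le129\kappa\|r\|^2-\tfrac1{144}\kappa b^2\Theta^2-\tfrac1{128}\|x\|^2.\tag{6}$$

Since $1-\chi(x)\le\|x\|/R$, we have $\|r\|\le\Theta(b\epsilon+2\|x\|/R+2\sqrt{d/T})$. Consequently,

$$129\kappa\|r\|^2\le387\epsilon^2\kappa b^2\Theta^2+1548\|x\|^2/A^2+1548\kappa\Theta^2d/T.$$

The negative terms in (6) absorb the first two terms, and the third is at most $d/4$ by (5).

*Step 3: A ceiling for the perturbation.* Let $\Gamma=4\epsilon^2R\Theta$ and $\Phi_t=a_t(H+\Gamma)$. Since $|H|\le2R\Theta$ and $|a_s-a_t|\le|s-t|/T$, (5) yields

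$$|\Phi_s-\Phi_t|\le|s-t|/4.\tag{7}$$

For a probe jet at $(t,x)$, (4) gives $|H(x)|\le2\epsilon^2R\Theta$ and

$$\|\nabla H(x)+\chi(x)\theta_t\|\le\epsilon\Theta+C\epsilon^2\Theta\le2\epsilon\Theta.$$

Taylor's theorem and $2\epsilon\Theta\|y-x\|\le32\epsilon^2\Theta^2+\frac\mu4\|y-x\|^2$ now give

$$|a_tH(y)-g_i^\top(y-x)|\le a_t\Gamma+\tfrac\mu2\|y-x\|^2\quad\text{for all }y.$$

In terms of the paraboloids of Lemma 8, every probe jet therefore satisfies

$$Q_i^-\le\Phi_{t_i}\le Q_i^++2\Gamma.\tag{8}$$

For a minimiser jet, with $b=a_{t_i}$,

$$Q_i^-(y)-bH(y)=(\chi(y)\rho-\sigma')\,b\,z^\top y-\tfrac{\rho-\sigma'}2b^2\|z\|^2-\tfrac\mu2\|y\|^2.$$

If $\|y\|\le R$, this is nonpositive because $\chi(y)=1$ and $\rho-\sigma'\le\mu$. If $\|y\|>R$, the first term is at most $\Theta\|y\|\le\frac\mu2\|y\|^2$. Thus $Q_i^-\le\Phi_{t_i}$ for all jets.

*Step 4: Admissibility.* Lemma 8 now supplies $U_t$ and $F_t$. The costs $\tilde f_t=F_t+\frac{\sigma'}2\|\cdot\|^2$ are $\sigma'$-strongly convex, have $\frac78$-Lipschitz gradients, and change by at most $1/2$ per step. Their minimisers are $a_tz$. At good times they agree with $q$ on $X_t$.

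For $t\in\{0,2T\}$, every jet satisfies $|t-t_i|\ge a_{t_i}T$ and

$$Q_i^+\ge v_i-\|g_i\|^2/(2\mu)\ge-Ca_{t_i}\|z\|^2.$$

By (5), $U_t=\Phi_t=0$ at these times, and we take $f_t=\tilde f_t=q$.

For $0<t<2T$, convolve $\tilde f_t$ with a smooth even density supported in a ball of radius $\nu$. This preserves the curvature bounds and changes values by at most $\nu^2/2$. Restore the values on $X_t$ by adding multiples of fixed smooth bumps with disjoint compact supports, and call the result $f_t$. The added term is $O(\nu^2)$ in the $C^2$ norm.

Halve $\nu$ until Assumption 1 holds, $|f_t-\tilde f_t|\le1/4$, and $\|x_t^\star-a_tz\|\le\min\{1,V/4\}$. The last condition eventually holds by strong convexity. Assumptions 2 and 3 follow, the latter using (5).

*Step 5: Foresight.* By (7) and (8), a probe jet with $|t-t_i|\ge8\Gamma$ satisfies $Q_i^++|t-t_i|/2\ge\Phi_t$, so it does not affect $U_t$. The minimiser jets depend only on $G$. By Lemma 7(a), $f_t$ therefore depends only on $G$ and the sets $X_s$ with $s\le t+8\Gamma+4W$. Since $\Theta\le J\sqrt n/200$,

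$$8\Gamma+4W\le C_1\sqrt{\kappa n\ell}\,\log^2n\le p$$

for a suitable absolute constant $C_1$.

*Step 6: The error.* Condition on all the seeds and on the earlier episodes. Let $\Omega$ be the event that $\sqrt n/2\le\|G\|\le2\sqrt n$ and all times are good. It is invariant under $G\mapsto-G$. By Lemma 7(c) and Chebyshev's inequality, its probability is at least $1/2$.

On $\Omega$, induction on $t$ shows that the method probes $X_t$ and sees only values of $q$. Hence $\hat x_T$ is constant on $\Omega$. Moreover, on $\Omega$,

$$\tfrac12\big(\|\hat x_T-z\|+\|\hat x_T+z\|\big)\ge\|z\|\ge\kappa J\sqrt n/1200.$$

Thus $\mathbb E[e_T]\ge\kappa J\sqrt n/2400-1\ge c_1\kappa\sqrt n\log n$ in every episode. For a deterministic method, choose in each episode any $G\in\Omega$, with the sign that makes $\|\hat x_T-z\|\ge\|z\|$. □

**Corollary 3.** *If $2\le\kappa\le c_0n/\ell$, then, with either one or two probes per step,*

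$$c_1\Delta_0\log n\le\inf_{\text{deterministic methods}}\ \sup_{\text{admissible }(f_t)}\ \limsup_{t\to\infty}e_t\le(2\lceil\log_2n\rceil+6)\Delta_0.$$

*Proof.* Combine Theorems 1 and 2. □

**Remark II.1.** *In [1], the drift of the values is bounded only within each pair of evaluations. The stronger Assumption 2 cannot be dropped for deterministic methods. If both evaluations of a pair use the same cost, the sequences of Theorem 2 satisfy the assumptions of [1] however large our $\delta$ is. For finite $V$ and $2\le\kappa\le c_0n/\log(2n)$, choose $\delta$ so that $\ell=c_0n/\kappa$. Every deterministic method then has worst-case error at least a constant multiple of $Ve^{c_0n/\kappa}$ under the assumptions of [1].*

For fixed $\kappa$, Corollary 3 gives the same order of error for all speed limits from $V=\infty$ down to about $e^{-c_0n/\kappa}\sqrt{\delta/L}$. An exponential restriction of this kind is necessary, because a sufficiently slow minimiser can be followed by exhaustive search.

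**Theorem 4.** *There is an absolute constant $C_2$ such that, if $V\le(C_2\kappa)^{-2n}\sqrt{\delta/L}$, a deterministic method achieves $\limsup e_t\le16\sqrt{\delta/\sigma}$ on every admissible sequence.*

*Proof.* Run the cyclic method on the even times, with $2\delta$ in place of $\delta$. Choose an integer $S\le C\log(n\kappa)$ so that its error is eventually at most half of $r_1:=2^S\cdot16\sqrt{\delta/\sigma}$. Divide the odd times into cycles of $S$ stages, each with at most $2(33\sqrt\kappa)^{2n}$ evaluations.

For large $C_2$, the set $Z$ of minimisers during a cycle and the next has diameter at most $\sqrt{\delta/L}$. In all late cycles, $Z$ lies within $r_1$ of the cyclic method's estimate at the start of the cycle.

A stage starts with a ball of radius $r\ge32\sqrt{\delta/\sigma}$ containing $Z$. Put $\zeta=\sigma r^2/128\ge2\delta$. Take a net of the ball with mesh $\sqrt{\zeta/(2L)}=r/(16\sqrt\kappa)$ and at most $(33\sqrt\kappa)^n$ points. Some net point $x^\circ$ is within $\sqrt{2\zeta/L}$ of all of $Z$, so its optimality gap is at most $\zeta$ throughout.

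For each ordered pair $(x,y)$ of net points, probe $x$ and $y$ at consecutive odd times. Discard $y$ if $f_{t+2}(y)-f_t(x)>2\zeta$. The point $x^\circ$ is never discarded. Any survivor has gap at most $4\zeta$ when it is compared with $x^\circ$, so it is within $\sqrt{8\zeta/\sigma}=r/4$ of a point of $Z$. The ball of radius $r/2$ about a survivor therefore contains $Z$. (If an early cycle has no survivor, keep the old centre.)

After $S$ stages, report the centre throughout the next cycle. □

## III. An Evading Source with Limited Foresight

Regard $x_t^\star$ as a source that shapes the field $f_t$ and sees the agent's random choices $p$ steps early. Over a short period it can alter the field only slightly. The agent can exploit this by drawing directions in batches and probing far from its estimate, where the alteration is small relative to the probing distance.

Set

$$B=\lfloor\sqrt{\kappa n}\rfloor+1,\qquad\eta=\sqrt{\delta/\sigma},\qquad\alpha=B/(24nL).$$

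Round $k$ starts at time $\tau=3Bk$ and reports $x_k$ throughout. The agent waits for $B$ steps and then draws independent $u_1,\dots,u_B\sim\mathcal N(0,I_n)$ from $\omega_{\tau+B}$. In the remaining $2B$ steps it observes values $y_i^\pm$ at $x_k\pm\eta u_i$. It then sets

$$g=\frac1B\sum_{i=1}^B\frac{y_i^+-y_i^-}{2\eta}u_i,\qquad x_{k+1}=x_k-\alpha g.\tag{9}$$

**Theorem 5.** *If $\kappa\le n$, method (9) satisfies $\limsup\mathbb E[e_t]\le C\Delta_0$ against every adversary with foresight $p\le\sqrt{\kappa n}$, for every $V$.*

*Proof.* Note that $p<B\le2n$ and $L\eta^2n\le B^2\delta$. Condition on the adversary's randomness and the seeds before time $\tau+B$. This fixes $x=x_k$ and $F=f_\tau$, while the $u_i$ remain independent Gaussians. Define

$$\phi=F(x)-\min F,\quad F_\eta(y)=\mathbb E[F(y+\eta u)],\quad s(u)=\frac{F(x+\eta u)-F(x-\eta u)}{2\eta}.$$

By Assumption 2, $g=\bar g+b$, where

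$$\bar g=\frac1B\sum_is(u_i)u_i,\qquad b=\frac1{B\eta}\sum_i\xi_iu_i,\qquad|\xi_i|\le3B\delta.$$

The $\xi_i$ may depend on all the directions. Integration by parts gives $\mathbb E[\bar g]=\nabla F_\eta(x)$.

The function $s(u)\|u\|$ is odd, and its gradient has norm at most $2\|u\|(\|\nabla F(x)\|+L\eta\|u\|)$. Proposition 9(iii) gives

$$\mathbb E[s(u)^2\|u\|^2]\le8n\|\nabla F(x)\|^2+16L^2\eta^2n^2.$$

Also, $\|\nabla F_\eta(x)\|^2\le2\|\nabla F(x)\|^2+2L^2\eta^2n$ and $\|\nabla F(x)\|^2\le2L\phi$. Hence $\mathbb E\|\bar g\|^2\le(nL/B)(24\phi+20B^2\delta)$. Proposition 9(iv) gives $\mathbb E\|b\|^2\le63Bn\sigma\delta$. Together these imply

$$\alpha\,\mathbb E\|g\|^2\le2\phi+7B^2\delta.\tag{10}$$

Let $z$ be any point fixed by the conditioning, and put $\phi_z=F(z)-\min F$. The function $F_\eta$ is $\sigma$-strongly convex, with $F\le F_\eta\le F+B^2\delta/2$. Thus

$$\nabla F_\eta(x)^\top(x-z)\ge\phi-\phi_z-\tfrac12B^2\delta+\tfrac\sigma2\|x-z\|^2.$$

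For the adversarial term,

$$\mathbb E|b^\top(x-z)|\le\frac{3B\delta}\eta\|x-z\|\le\tfrac\sigma4\|x-z\|^2+9B^2\delta.$$

Combining these with (10),

$$\mathbb E\|x_{k+1}-z\|^2\le(1-\alpha\sigma/2)\|x_k-z\|^2+\alpha(2\phi_z+26B^2\delta).\tag{11}$$

Group the rounds into blocks of $\lceil6/(\alpha\sigma)\rceil\le144B$ rounds, and let $z$ be the minimiser at the start of a block. A block lasts at most $432B^2$ steps. Throughout it, $\phi_z\le864B^2\delta$ and $\|z-x_t^\star\|^2\le1728B^2\delta/\sigma$.

Iterating (11) shows that the root mean square error at the start of the next block is at most $e^{-3/2}$ times its value at the start of this one, plus $CB\sqrt{\delta/\sigma}$. Within the block the same bound holds with factor $1$. Finally, $B\sqrt{\delta/\sigma}\le2\Delta_0$. □

**Remark III.1** (The foresight threshold). *Suppose that $V\ge\sqrt{\delta/L}/n$ and $2\le\kappa\le c_0n/\log(2n)$. Error $O(\Delta_0)$ is achievable for $p\le\sqrt{\kappa n}$. For $p\ge C\sqrt{\kappa n}\log^{5/2}n$, the optimal error is of order $\Delta_0\log n$, and no randomised method improves on (2) by more than a constant factor.*

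## IV. Conclusion

In the range of Corollary 3, cyclic finite differences are optimal among deterministic methods up to an absolute constant, including the logarithm in their error. Randomisation removes this logarithm until the source can see about $\sqrt{\kappa n}$ steps ahead.

The lower bound is a high-dimensional statement, its constants have not been optimised, and its costs are not quadratic. The logarithmic window in Remark III.1 remains open. So does the exact deterministic error when $\kappa\ell>c_0n$, apart from the upper bounds of Theorems 1 and 4.

## References

[1] I. Shames, D. Selvaratnam, and J. H. Manton, "Online optimization using zeroth order oracles," *IEEE Control Systems Letters*, vol. 4, pp. 31–36, 2020.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, pp. 527–566, 2017.

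[3] A. I. Maass, C. Manzie, D. Nešić, J. H. Manton, and I. Shames, "Tracking and regret bounds for online zeroth-order Euclidean and Riemannian optimisation," arXiv:2010.00211.

[4] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "Boosting one-point derivative-free online optimization via residual feedback," arXiv:2010.07378.

[5] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979.

[6] G. Robert and G. Bianchin, "A one-point direct-search method for online nonconvex optimization with zeroth-order feedback," arXiv:2612.32196.

[7] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980.

[8] T. Loginov *et al.*, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517.

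[9] W. Wu *et al.*, "Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization," arXiv:2609.18728.

[10] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550.

[11] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[12] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *Journal of Differential Geometry*, vol. 8, pp. 135–152, 1973.

[15] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," *Journal of Functional Analysis*, vol. 274, pp. 3003–3032, 2018.

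[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.

## Appendix

**Lemma 6.** *If $v_0,\dots,v_{n-1}\in\mathbb R^n$ satisfy $\|v_i-v_j\|\le\Lambda\sqrt{|i-j|}$, then*

$$\Big(\sum_i|\mathbf e_i^\top(v_i-v_0)|^2\Big)^{1/2}\le\Lambda\sqrt n\,\lceil\log_2n\rceil.$$

*Proof.* Put $i_j=2^j\lfloor i/2^j\rfloor$. Then $v_i-v_0=\sum_{0\le j<\lceil\log_2n\rceil}(v_{i_j}-v_{i_{j+1}})$. For fixed $j$, the summand depends only on $i_j$, vanishes if $i_j=0$, and has squared norm at most $\Lambda^22^j$. There are at most $n/2^j$ nonzero values of $i_j$. Hence $\sum_i|\mathbf e_i^\top(v_{i_j}-v_{i_{j+1}})|^2\le\Lambda^2n$. The triangle inequality over $j$ finishes the proof. □

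**Lemma 7.** *Let $n$ exceed a sufficiently large absolute constant, let $\log n\le\ell\le n$, and set*

$$T=\lceil e^{5\ell}\rceil,\qquad J=\lfloor\tfrac18\log_2n\rfloor,\qquad W=\lceil J^2\sqrt{n\ell}\rceil.$$

*Let $E_0,\dots,E_{2T}$ be subspaces of $\mathbb R^n$ of dimension at most two, and let $\Pi_{s,t}$ be the orthogonal projector onto $E_s+E_t$. There is a rule that, given $G\in\mathbb R^n$, declares some times good and assigns a vector $w_t$ to each good time, with the following properties.*

*(a) Whether $t$ is good, and the vector $w_t$, depend only on $G$ and the $E_s$ with $s\le t+4W$. The same times are good for $G$ and $-G$.*

*(b) For good $s,t$,*

$$\begin{gathered}\|\Pi_{t,t}G\|\le7\sqrt\ell,\qquad\|w_t-G\|\le15(n\ell)^{1/4},\\ \max\{\|w_s-w_t\|,\|\Pi_{s,t}w_t\|\}\le50\sqrt{|s-t|}/J.\end{gathered}$$

*(c) If $G\sim\mathcal N(0,I_n)$, all times are good with probability at least $3/4$.*

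*Proof.* Put $E_t=\{0\}$ for other integers $t$. Throughout, $j$ ranges over $J<j\le2J$, so $4^j\le\sqrt n\le W$. Let $P_{r,j}$ be the orthogonal projector onto $\sum_{|s-r|\le2\cdot4^j}E_s$. Its rank is at most $9\cdot4^j$. Let $K_r$ be the closed, convex, symmetric set of vectors $y$ satisfying

$$\|P_{s,j}y\|\le5\cdot2^j,\qquad\|\Pi_{s,s'}y\|\le2^J/J\tag{12}$$

for all $j$ and all integers $s,s'\in[r-2W,r+2W]$. The number of constraints is polynomial in $n$. By Proposition 9(i), a standard Gaussian vector violates each with probability at most $\exp(-(2^J/J-2)^2/2)$. Since $2^J\ge n^{1/8}/2$, the Gaussian measure of $K_r$ is at least $1/2$.

Call $t\in\{0,\dots,2T\}$ good if

$$\operatorname{dist}(G,K_r)\le5\sqrt\ell\quad(t-W<r\le t),\qquad\|\Pi_{s,t}G\|\le7\sqrt\ell\quad(0\le s\le t).$$

There are at most $48e^{10\ell}$ distinct conditions in total. By Proposition 9(i) and (ii), each fails with probability at most $e^{-25\ell/2}$. This proves (c).

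Let $\pi_r$ be the point of $K_r$ nearest to $G$. For good $t$, define

$$\begin{gathered}y_t=\frac1W\sum_{t-W<r\le t}\pi_r,\qquad\bar P_{t,j}=4^{-j}\sum_{t-4^j<r\le t}P_{r,j},\\ M_t=\frac1J\sum_j(I-\bar P_{t,j}),\qquad w_t=M_ty_t.\end{gathered}$$

Property (a) follows from these definitions. Also, $\|M_t\|\le1$ and $\|y_t-G\|\le5\sqrt\ell$. By convexity, $y_t$ satisfies (12) for $s,s'\in[t-W,t+W]$. In particular,

$$\|w_t-G\|\le5\sqrt\ell+\frac5J\sum_j2^j\le15(n\ell)^{1/4}.$$

It remains to prove the last inequality of (b). Write $d=|s-t|$, and note that $\sqrt\ell\le(n\ell)^{1/4}\le\sqrt W/J$. If $d>W$, comparison with $G$ gives $\|w_s-w_t\|\le30\sqrt d/J$ and $\|\Pi_{s,t}w_t\|\le22\sqrt d/J$.

Now let $d\le W$. Cancelling the common terms in the moving averages gives

$$\|y_s-y_t\|\le\frac{10\sqrt\ell\,d}W\le\frac{10\sqrt d}J,\qquad\|(\bar P_{s,j}-\bar P_{t,j})y_t\|\le10\min\{2^j,d2^{-j}\}.$$

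The sum of these minima over $j$ is at most $4\sqrt d$, regardless of the number of scales. Therefore

$$\|w_s-w_t\|\le\|y_s-y_t\|+\|(M_s-M_t)y_t\|\le50\sqrt d/J.$$

If $4^j\ge d$, the range of every projector in $\bar P_{t,j}$ contains $E_s+E_t$, so $\Pi_{s,t}(I-\bar P_{t,j})=0$. Thus only scales with $2^j<\sqrt d$ contribute to $\Pi_{s,t}w_t$. If there are none, this vector is zero. Otherwise $2^J<\sqrt d$, and (12) gives

$$\|\Pi_{s,t}w_t\|\le\frac{2^J}J+\frac5J\sum_{j:\,2^j<\sqrt d}2^j\le\frac{11\sqrt d}J.\qquad\square$$

**Lemma 8.** *Let $\mu>0$. For finitely many jets $(t_i,x_i,v_i,g_i)$, define*

$$\begin{aligned}Q_i^\pm(y)&=v_i+g_i^\top(y-x_i)\pm\tfrac\mu2\|y-x_i\|^2,\\ D_{ij}&=4\mu\big|v_j-v_i-\tfrac12(g_i+g_j)^\top(x_j-x_i)\big|+\|g_i-g_j\|^2-\mu^2\|x_i-x_j\|^2.\end{aligned}$$

*Let $\Phi_t\in C^2(\mathbb R^n)$ satisfy $\|\nabla^2\Phi_t\|\le\mu/2$ and $|\Phi_s-\Phi_t|\le|s-t|/2$. Suppose that $D_{ij}\le2\mu|t_i-t_j|$ and $Q_i^-\le\Phi_{t_i}$ for all $i,j$. With $*$ denoting convex conjugation, put*

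$$U_t=\min\Big\{\Phi_t,\ \min_i\big(Q_i^++\tfrac12|t-t_i|\big)\Big\},\qquad F_t=\big(U_t+\tfrac\mu2\|\cdot\|^2\big)^{**}.$$

*Then $F_t$ is convex with $2\mu$-Lipschitz gradient, $|F_s-F_t|\le|s-t|/2$, and $F_{t_i}-\frac\mu2\|\cdot\|^2$ has value $v_i$ and gradient $g_i$ at $x_i$.*

*Proof.* The function $U_t+\frac\mu2\|\cdot\|^2$ is a finite minimum of strongly convex functions with $2\mu$-Lipschitz gradients. Its conjugate is a finite maximum of finite $1/(2\mu)$-strongly convex functions. Hence $F_t$ has a $2\mu$-Lipschitz gradient. Biconjugation preserves order and commutes with adding constants, which gives the bound on $F_s-F_t$.

Completing the square about $(x_i+x_j)/2$ shows that

$$\sup_y\big(Q_j^-(y)-Q_i^+(y)\big)\le D_{ij}/(4\mu)\le|t_i-t_j|/2.$$

Thus $Q_j^-\le U_{t_j}\le Q_j^+$. Since $Q_j^-+\frac\mu2\|\cdot\|^2$ is affine, it follows that $Q_j^-\le F_{t_j}-\frac\mu2\|\cdot\|^2\le Q_j^+$. Both paraboloids have value $v_j$ and gradient $g_j$ at $x_j$. □

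**Proposition 9** ([16], [17]). *Let $G\sim\mathcal N(0,I_n)$ and $u\ge0$.*

*(i) If $P$ is an orthogonal projector of rank at most $k$, then $\Pr(\|PG\|>\sqrt k+u)\le e^{-u^2/2}$.*

*(ii) If $K$ is closed and $\Pr(G\in K)\ge1/2$, then $\Pr(\operatorname{dist}(G,K)>u)\le e^{-u^2/2}$.*

*(iii) If $h$ is locally Lipschitz and $h(G)$ is square integrable, then $\operatorname{Var}h(G)\le\mathbb E\|\nabla h(G)\|^2$.*

*(iv) An $n\times B$ matrix $M$ with independent standard Gaussian entries satisfies $\mathbb E\|M\|\le\sqrt n+\sqrt B$. Hence, by (iii), $\mathbb E\|M\|^2\le(\sqrt n+\sqrt B)^2+1$.*
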